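**Size of Committees with Few Distinct Members in a Space of Fixed Dimension**

Claude

*Autonomous unpublished manuscript*

Consider a possibly inconsistent system of linear inequalities

$$(a_j,x)>0,\qquad j=1,\dots,m,\tag{1}$$

with nonzero $a_j\in\mathbb Q^n$. A *committee* of this system is a finite sequence of vectors such that each inequality holds for more than half of its terms. Terms may repeat. We call their number the *size* of the committee, and the distinct vectors among them its *members*. Two optimization problems for system (1) are considered in [1].

**Minimum committee (MCLE).** Find a committee of the least size.

**Optimal committee improvement (COMIMP).** Given a committee with members $x^1,\dots,x^d$, find a committee of the least size that uses no other members.

Put $b_{ji}=1$ if $(a_j,x^i)>0$ and $b_{ji}=-1$ otherwise, and let $e,f$ be all-one vectors. Then COMIMP is the integer program

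$$\min\{(e,t)\mid Bt\ge f,\ t\in\mathbb Z_+^d\}\tag{2}$$

for the multiplicities $t$. A committee with $d$ members is thus a weighted vote of $d$ rules. We ask how large it may have to remain after optimization when the dimension $n$ is fixed. There are two cases.

1. The members are kept. Let $W_n(d)$ be the largest optimum of COMIMP over all systems in $\mathbb Q^n$ and all their committees with at most $d$ members.

2. The members may be replaced by arbitrary vectors. Let $Q_n(d)$ be the largest optimum of MCLE over all systems in $\mathbb Q^n$ that have a committee with at most $d$ members. Clearly, $Q_n(d)\le W_n(d)$.

If the dimension may grow with $d$, the first question is the classical one about the weights of a threshold gate. Its answer is $d^{d/2}2^{O(\pm d)}$: the upper bound is due to Muroga, Toda, and Takasu [2], and the lower bound to Håstad [3] and Alon and Vũ [4]. For the second question, an exponential gap between weighted and unweighted votes of threshold functions is known on the Boolean cube, again in growing dimension [5]. We know of no published answer to either question for fixed $n\ge3$.

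In what follows, $r=n-1$ and

$$\beta=\beta_n=\frac12-\frac1{2r}=\frac{n-2}{2n-2}.$$

The positive constants $c,C$ and those in $O(\cdot)$ depend only on $n$ and may change from line to line.

**Theorem 1.** *For every fixed $n\ge3$ and all $d\ge2$,*

$$\left(\frac{c\,d^{\beta}}{\ln d}\right)^{d}\le W_n(d)\le\left(C d^{\beta}\right)^{d}.$$

*In particular, $W_n(d)=d^{(\beta+o(1))d}$. The lower bound holds already for systems of at most $d$ inequalities.*

**Theorem 2.** *For every fixed $n\ge10$, there is $\kappa_n>0$ such that, for all sufficiently large $d$,*

$$d^{\kappa_n d}\le Q_n(d)\le\left(Cd^{\beta}\right)^d .$$

*One can take $\kappa_n\ge\frac12-C_0/\sqrt n$ with an absolute constant $C_0$.*

**Remark 1.** The systems in Theorem 1 have $a_j=\pm(p_j,1)$, so they describe the affine separation of two finite sets in $\mathbb Q^{n-1}$. For points in the plane, the exponent is $1/4$. By Mazurov's theorem [6] (Theorem 9 in [1]), these systems also have committees of size at most $d$. Hence the optimum of COMIMP can exceed that of MCLE by a superexponential factor.

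**Remark 2.** The systems in Theorem 2 are obtained by compactness, and we do not bound their length. We do not determine the exact exponent for $Q_n(d)$, or its order of growth for $3\le n\le9$.

The upper bounds rest on the following known result. It combines Matoušek's bound for the discrepancy of half-spaces with the bound of linear discrepancy by hereditary discrepancy.

**Theorem 3** [7, 8]. *Let $P\subset\mathbb R^r$ be finite, $r\ge2$. For any reals $\theta_p$, $p\in P$, there are integers $\nu_p$ with $|\theta_p-\nu_p|\le1$ such that $\bigl|\sum_{p\in P\cap H}(\theta_p-\nu_p)\bigr|\le C|P|^\beta$ for every half-space $H$.*

**Proof of the upper bounds.** Let $B'$ be a nonsingular $k\times k$ submatrix of $B$. Take a linear form that vanishes at no $a_j$, split the rows according to its sign, and rescale the $a_j$ so that the form equals $\pm1$. Each part becomes a point set in $\mathbb R^r$, on which every column has the form $2\cdot\mathbf 1_H-1$.

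By Theorem 3, every $\theta\in\mathbb R^k$ admits $\nu\in\mathbb Z^k$ with $\|(\theta-\nu)^TB'\|_\infty\le Ck^\beta$. So cubes of side $2Ck^\beta$ centered at the points of the row lattice of $B'$ cover $\mathbb R^k$. Therefore $|\det B'|\le(2Ck^\beta)^k$, as in [8].

The nonzero coordinates of a vertex $t$ of $\{Bt\ge f,\ t\ge0\}$ solve a system $B't'=f$ with such a submatrix. The vector $|\det B'|\,t$ is feasible in (2), and each of its coordinates is a signed sum of at most $d$ minors. Thus $W_n(d)\le d^2(2Cd^\beta)^d$. ∎

We turn to the lower bounds. Call a matrix *$n$-dimensional* if its entries are $\operatorname{sgn}(a_j,x^i)\ne0$ for some vectors $a_j,x^i\in\mathbb R^n$. These vectors can be made rational. Let $\rho_n(d)$ be the largest absolute value of an entry of the inverse of a nonsingular $n$-dimensional matrix of order at most $d$.

The next observation is taken from [4]. Let $B$ attain $\rho=\rho_n(d)$ in row $i_0$ of its inverse. Changing the signs of some $a_j$, we make this row nonnegative. Then, for real $t$ and $u>0$,

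$$Bt\ge uf\quad\text{implies}\quad t_{i_0}\ge\rho u.\tag{3}$$

Changing the signs of some $x^i$ with $i\ne i_0$, we also make $B^{-1}f\ge0$, so that (2) is feasible. Hence $W_n(d)\ge\rho_n(d)$, and Theorem 1 reduces to a lower bound for $\rho_n(d)$.

That bound follows from three auxiliary statements. The first gives a geometric matrix with a large determinant. The second turns a large determinant into a large integer solution of a linear system. The third realizes additional equations geometrically at a small cost.

For $p,h\in\mathbb R^r$, define the symmetric expression

$$[p,h]=p_r+h_r-\sum_{i<r}p_ih_i .$$

We identify $h$ with the nonvertical hyperplane $\{p\mid[p,h]=0\}$. Put $\chi_h(p)=1$ if $[p,h]<0$, that is, if $p$ lies below $h$, and $\chi_h(p)=0$ otherwise. A set $S\subset\mathbb R^r$ is *$K$-layered* if there are $K$ points such that every $s\in S$ satisfies $[o,s]=0$ for one of these points $o$.

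**Proposition 1.** *Let $b=k^r$. There are $(40k+1)$-layered sets $P,H\subset\mathbb R^r$, each consisting of $b$ elements with distinct first coordinates, such that $[p,h]\neq0$ on $P\times H$ and the matrix $A=(\chi_h(p))$ satisfies $|\det A|\ge(cb^\beta)^b$.*

The spectral estimate behind this statement goes back to Alexander [9] and Chazelle [10]; see also [11]. We need a version with discrete slopes.

**Proof.** Choose $\lambda_1,\dots,\lambda_{r-1}$ uniformly from $\{0,\frac1{20k},\frac2{20k},\dots,2\}$ and $\alpha$ uniformly from $[0,2rk]$, all independently. For $g\in\{1,\dots,k\}^r$, put $u_g=g_r+\sum_{i<r}\lambda_ig_i$. For real weights $w_g$, put $S(\alpha)=\sum_{u_g<\alpha}w_g$. We claim that

$$\mathbb E\,S(\alpha)^2\ge c\|w\|_2^2/k.\tag{4}$$

Let $\varphi(\theta)=\sum_{j=1}^kc_je^{2\pi ij\theta}$, $\xi\in[\frac12,\frac32]$, and $\delta=\xi/(20k)$. In $L_2[0,1]$, the step function $\varphi(\delta\lfloor\theta/\delta\rfloor)$ differs from $\varphi$ by at most $\delta\|\varphi'\|\le2\pi k\delta\|\varphi\|\le\|\varphi\|/2$. All its nodes are possible values of $\xi\lambda_1$. It follows that $\mathbb E|\varphi(\xi\lambda_1)|^2\ge\|\varphi\|^2/13$. Applying this in each of the $r-1$ variables and using Parseval's identity, we get

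$$\mathbb E\int_{1/2}^{3/2}\Bigl|\sum_gw_ge^{2\pi i\xi u_g}\Bigr|^2d\xi\ge13^{1-r}\|w\|_2^2 .$$

Since $1\le u_g\le(2r-1)k$, Plancherel's theorem gives

$$4\int_0^{2rk}S^2\,d\alpha\ge\int_{\mathbb R}\bigl(S(\alpha+\tfrac12)-S(\alpha)\bigr)^2d\alpha=\int_{\mathbb R}\Bigl|\sum_gw_ge^{2\pi i\xi u_g}\Bigr|^2\frac{\sin^2(\pi\xi/2)}{(\pi\xi)^2}\,d\xi .$$

The last factor is at least $2/(9\pi^2)$ on $[\frac12,\frac32]$, which proves (4).

Let $A$ consist of $b$ independent copies of the column $(\mathbf 1\{u_g<\alpha\})_g$, and let $G$ be the second moment matrix of this column. By (4),

$$\mathbb E(\det A)^2=b!\det G\ge(cb/k)^b=(cb^{2\beta})^b .$$

Fix an outcome that attains this bound, in which the values $\alpha$ are distinct and differ from the corresponding $u_g$. Put

$$p=\frac1{g_1}(1,-g_2,\dots,-g_{r-1},g_r),\qquad h=(\alpha,\lambda_2,\dots,\lambda_{r-1},\lambda_1).$$

Then $g_1[p,h]=u_g-\alpha$, so $A=(\chi_h(p))$. The set $H$ is layered by the points $(0,\dots,0,-\lambda_1)$, and $P$ by the points $(g_r,0,\dots,0)$. A small move of each $p$ within its layer makes the first coordinates distinct. ∎

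Let $e_1,\dots,e_b$ be the standard basis, and let $J$ be the shift matrix: $Je_i=e_{i+1}$, $Je_b=0$. The idea of perturbing an integer matrix to enlarge its last invariant factor appears in [12]. Here the perturbation has to be sparse.

**Proposition 2.** *Let $b$ be large and $1\le N\le b$. Let $M$ be a nonsingular integer matrix of order $b$ with absolute row sums at most $(2b)^N$. There are integers $\lambda,\mu\in[1,b^3]$ such that $D=M+\lambda J+\mu I$ is nonsingular and every nonzero integer vector $x$ with $Dx\in\mathbb Re_1$ satisfies*

$$\|x\|_\infty\ge|\det M|\,b^{-O(b)} .$$

**Proof.** Put $Z=b^3$. By Lagrange interpolation, a polynomial $\varphi$ of degree at most $b$ satisfies

$$|\varphi(z)|\ge\frac{|\varphi(0)|}{(b+1)Z^b}\tag{5}$$

for all but at most $b$ integers $z\in[1,Z]$.

Put $M'=M+\lambda J$ and $R=\det(e_1,M'e_1,\dots,M'^{\,b-1}e_1)$. As a polynomial in $\lambda$, the determinant $R$ is monic of degree $b(b-1)/2$. Choose $\lambda$ so that $R\ne0$ and (5) holds for the polynomial $\det(M+\lambda J)$. Note that $\ln|R|=O(b^3\ln b)$.

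Let $\psi(\mu)=\det(M'+\mu I)$. We claim that

$$\prod_{\mu=1}^Z\gcd(\psi(\mu),R)\le(|R|\,Z!)^b.\tag{6}$$

Fix a prime and extend its valuation $v$ to the roots of $\psi$, which are algebraic integers. For a root $\omega$, let $\mu_0\in[1,Z]$ be an integer maximizing $v(\mu_0-\omega)$. Then $v(\mu-\omega)\le v(\mu-\mu_0)$ for all other $\mu$. Hence

$$\sum_{\mu=1}^Z\min\{v(\mu-\omega),v(R)\}\le v(R)+v(Z!).$$

Summing over the $b$ roots proves (6). Consequently, at least half of the values $\mu$ have $\gcd(\psi(\mu),R)\le b^{O(b)}$. Choose one of them for which (5) holds for $\psi$. Then $|\psi(\mu)|\ge|\det M|\,b^{-O(b)}$.

The lattice $D\mathbb Z^b+\mathbb Ze_1$ contains every $M'^{\,j}e_1$, because $M'^{\,j}-(-\mu)^jI$ is divisible by $D$. Its index therefore divides both $R$ and $\psi(\mu)$. So the order of $e_1$ in $\mathbb Z^b/D\mathbb Z^b$ is at least $|\psi(\mu)|\,b^{-O(b)}$. If $Dx=se_1$ with a nonzero integer vector $x$, then $s$ is a nonzero multiple of this order. Finally, $|s|\le((2b)^N+2Z)\|x\|_\infty$. ∎

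For a finite set $\mathcal H$ of distinct nonvertical hyperplanes and $t\in\mathbb R^{\mathcal H}$, put

$$F_t(p)=\sum_{h\in\mathcal H}t_h\chi_h(p).$$

We evaluate $F_t$ only off these hyperplanes. Each $t_h$ is a difference of two values of $F_t$, taken at nearby points on opposite sides of $h$.

**Proposition 3.** *Consider a linear system in $t$ with two kinds of equations:*

*(i) any finite number of equations $F_t(p)=0$;*

*(ii) equations $\sum_ic_iF_t(p_i)=0$ and one equation $\sum_ic_iF_t(p_i)=1$, where the $c_i$ are integers of total binary length $\Lambda$.*

*If the system has a unique solution $\tau$, then $\rho_n(|\mathcal H|+O(\Lambda))\ge\|\tau\|_\infty/2$.*

**Proof.** Let $U$ be the open region above all the hyperplanes of $\mathcal H$. On $U$, we have $F_t=0$. Introduce an unknown for each term in (ii), and compute the sums by additions, doublings, and sign changes, with a new unknown for each operation. This gives an equivalent, uniquely solvable system

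$$F_t(p_l)=\sum_{v\in I_l}u_v+\gamma_l .\tag{7}$$

Here the lists $I_l$ have total length $O(\Lambda)$ and may contain repetitions. One $\gamma_l$ equals $-1$, and the others vanish. For an equation involving only the new unknowns, we take $p_l\in U$. After small moves, all the $p_l$ are distinct. Call them *marked*.

For the unknowns $u_v$, choose distinct hyperplanes $g_v$ that meet $U$ and avoid all $p_l$. For each occurrence of $v$ in $I_l$, mark in turn a point $o_{lv}\in g_v\cap U$. Choose it off the other hyperplanes $g_{v'}$ and off every line that joins some $p_{l'}$ to another point already marked. This is possible because each such line meets $g_v$ at most once. The line through $p_l$ and $o_{lv}$ then contains no third marked point. Extend it to a hyperplane $g_{lv}$ with the same property.

All the new hyperplanes are distinct and meet $U$. For each of them, choose two *test* points of $U$ that are separated by it and by no other new hyperplane, and that lie on none of them.

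Replace each new hyperplane $g$ by a slab around it, so thin that its only marked or test points are those of $g$. Let $\sigma_g$ be the indicator of the slab, and let $\pi_g$ be the indicator of a half-space bounded by one of its faces. Consider

$$G=t_0+F_t+\sum_g(u_g\sigma_g+w_g\pi_g).$$

Impose $G(p_l)=\gamma_l$, and impose $G=0$ at all test points and all points $o_{lv}$. The test points force $w_g=0$ for every $g$, and then $t_0=0$. The points $o_{lv}$ force $u_{g_{lv}}=-u_{g_v}$. The remaining conditions are exactly (7), with $u_v=u_{g_v}$. So these conditions have a unique solution.

Now $G$ is a general linear combination of the signs of $|\mathcal H|+O(\Lambda)$ affine functions, one of them constant. The sign belonging to $h\in\mathcal H$ has coefficient $\pm t_h/2$. In this basis, our conditions have an $n$-dimensional matrix of full column rank, and their right-hand side has a single nonzero entry $-1$. Keep a maximal independent set of rows. The inverse of the resulting square matrix has an entry of absolute value at least $\|\tau\|_\infty/2$. ∎

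**Proof of the lower bound in Theorem 1.** We may assume that $d$ is large. Put $k=\lfloor(d/\ln^2d)^{1/r}\rfloor$ and $b=k^r$. Let $2\le N\le2\ln^2d$ be an integer, to be fixed at the end. Take $P,H,A$ from Proposition 1, each set ordered by its first coordinate. For $j=1,\dots,N$, let $(P_j,H_j)$ be $(P,H)$ for odd $j$ and $(H,P)$ for even $j$. Then $P_{j+1}=H_j$, and the matrix $A_j$ of the $j$th pair is $A$ or $A^T$.

First we place all the pairs in one space. For $p\in P_i$, $h\in H_j$, and a small $\varepsilon>0$, put

$$\hat p=\Bigl(i+\varepsilon^2p_1,\ \varepsilon^2p_2,\dots,\varepsilon^2p_{r-1},\ \tfrac{i^2-i}2+\varepsilon^2ip_1-\varepsilon^3i+\varepsilon^4p_r\Bigr),$$

$$\hat h=\Bigl(j+\varepsilon^2h_1,\ \varepsilon^2h_2,\dots,\varepsilon^2h_{r-1},\ \tfrac{j^2+j}2+\varepsilon^2jh_1+\varepsilon^3j+\varepsilon^4h_r\Bigr).$$

Direct calculation gives

$$[\hat p,\hat h]=\tfrac12(i-j)(i-j-1)+\varepsilon^2(i-j)(p_1-h_1)-\varepsilon^3(i-j)+\varepsilon^4[p,h].$$

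Thus $\chi_{\hat h}(\hat p)$ equals $\chi_h(p)$ for $i=j$, equals $\mathbf 1\{p_1\le h_1\}$ for $i=j+1$, and vanishes otherwise. The case $i=j$ also shows that each $\hat H_j$ is $(40k+1)$-layered.

Let $\mathcal H=\bigcup_j\hat H_j$, and let $t^j$ be the part of $t$ that belongs to $\hat H_j$. The vector of values of $F_t$ is $A_1t^1$ on $\hat P_1$, and $A_it^i+Tt^{i-1}$ on $\hat P_i$ for $i\ge2$. Here $T$ is the upper triangular all-one matrix. Its inverse is an integer matrix with absolute row sums at most 2. Impose the equations

$$F_t(p)=0,\qquad p\in\hat P_2\cup\dots\cup\hat P_N.\tag{8}$$

They express $t$ in terms of $t^N$ with integer coefficients. The values on $\hat P_1$ become $Mt^N$, where

$$M=A_1(-T^{-1}A_2)\cdots(-T^{-1}A_N),\qquad|\det M|=|\det A|^N .$$

Take $\lambda,\mu$ from Proposition 2. Writing $p^1,\dots,p^b$ for the points of $\hat P_1$, add the equations

$$F_t(p^i)+\lambda t^N_{i-1}+\mu t^N_i=0,\qquad i=2,\dots,b.\tag{9}$$

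The solutions of (8), (9) form a line. Its primitive integer generator $\tau$ satisfies

$$\|\tau\|_\infty\ge(cb^\beta)^{Nb}\,b^{-O(b)}.\tag{10}$$

Next we find an equation with small coefficients that selects $\tau$ on this line. Since $\tau$ is primitive, there is an integer vector $v^0$ with $(v^0,\tau)=1$. Let $E_p$ be the coefficient vector of the equation in (8) or (9) that involves the point $p$. These vectors span $\tau^\perp$, so

$$v^0=\tau/\|\tau\|_2^2+\sum_p\theta_pE_p .$$

Round the $\theta_p$ by Theorem 3 and put $v=v^0-\sum_p\nu_pE_p$. Then $v$ is an integer vector and $(v,\tau)=1$. For some integer $L=O((Nb)^\beta)$, we have $|v_h|\le L$ outside $\hat H_N$ and $|v_h|\le L+2b^3$ on $\hat H_N$. Together with (8) and (9), the equation

$$(v,t)=1\tag{11}$$

has the unique solution $\tau$.

Written term by term, (11) is too long for Proposition 3. We shorten it by storing $v$ in a small perturbation of the hyperplanes. Split $\mathcal H\setminus\hat H_N$ into $K\le N(40k+1)$ classes, so that the hyperplanes of class $l\in\{1,\dots,K\}$ pass through a point $o_l$. Raise each hyperplane $h$ of class $l$ vertically by $\delta((2L+1)l+v_h)$, and leave $\hat H_N$ in place. For small $\delta>0$, equations (8) and (9) do not change.

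For an integer $w$ with $|w|\le L$, let $o_{lw}^{\pm}$ be the point at height $\delta((2L+1)l+w\pm\frac12)$ above $o_l$. For small $\delta$, these two points are separated exactly by the hyperplanes of class $l$ with $v_h=w$. Therefore

$$(v,t)=\sum_{l=1}^K\sum_{w=-L}^{L}w\bigl(F_t(o_{lw}^-)-F_t(o_{lw}^+)\bigr)+\sum_{h\in\hat H_N}v_ht_h .$$

Since $\beta+1/r\le3/4$, we have $KL=O(N^2b^{3/4})=O(b)$. Hence (9) and (11) together involve $O(b)$ values of $F_t$, each with a coefficient of $O(\ln b)$ bits. By Proposition 3,

$$\rho_n(Nb+C_1b\ln b)\ge\|\tau\|_\infty/2,$$

where $C_1$ depends only on $n$.

Take $N=\lfloor d/b-C_1\ln b\rfloor$. Then $N\sim\ln^2d$ and $Nb=d-O(d/\ln d)$. By (10),

$$\ln\rho_n(d)\ge\beta d\ln d-2\beta d\ln\ln d-O(d).\tag{12}$$

Since $2\beta<1$ and $W_n(d)\ge\rho_n(d)$, the theorem follows. ∎

The systems just constructed have small committees with other members. To prove Theorem 2, we must make new members useless. We take several copies of the arrangement and one more copy that cancels their sum. The resulting ties force every committee to be almost constant on the cells of each copy.

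**Proposition 4.** *If $n\ge3$, $s\ge1$, and $\rho_n(b)\ge8$, then*

$$Q_{(s+1)n+4}\bigl((s+13)b+37\bigr)\ge\bigl(\rho_n(b)/8\bigr)^s .$$

**Proof.** Put $\rho=\rho_n(b)$, and take a matrix $B=(\operatorname{sgn}(a_j,x^i))$ satisfying (3), with rational vectors. Decreasing $b$ if necessary, assume that its order is $b$. Since $B$ is nonsingular, no two $x^i$ are proportional. Put

$$\Delta=|\det B|,\qquad t=\Delta B^{-1}f\in\mathbb Z^b,\qquad\Phi(z)=\sum_it_i\operatorname{sgn}(z,x^i).$$

Then $\Phi(a_j)=\Delta$ for all $j$.

For $\zeta\in\mathbb R^2$, let $U_K(\zeta)=\sum_{i=1}^K\operatorname{sgn}(\zeta_1-i\zeta_2)$. This function takes each of the values $-K,-K+2,\dots,K$ on an open set. Set

$$K=6b+18,\qquad\lambda_l=(2K+2)\|t\|_1^{\,l-1}\ \ (1\le l\le s),\qquad\lambda_0=-\sum_{l=1}^s\lambda_l .$$

On $\mathbb R^{(s+1)n+4}$, define

$$\Theta(z_0,\dots,z_s,\zeta,\zeta')=\sum_{l=0}^s\lambda_l\Phi(z_l)+U_K(\zeta)+U_{K+1}(\zeta').$$

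This is an integer combination of the signs of $(s+13)b+37$ linear forms. Off their hyperplanes, its values are odd integers.

Let $\mathcal Z$ be the set of rational points off these hyperplanes at which $\Theta>0$. For each finite subset of $\mathcal Z$, the inequalities $(z,x)>0$ with $z$ in this subset have a committee with at most $(s+13)b+37$ members. Indeed, take the forms in $\Theta$, with the signs and multiplicities given by their coefficients. So each such system has a committee of size at most $q$, where $q$ is the value of $Q$ in the statement.

Exhaust $\mathcal Z$ by finite subsets. Take the terms of these committees to be nonzero, normalize them, and pass to a convergent subsequence. We obtain at most $q$ unit vectors $y^k$ such that $\sum_k\operatorname{sgn}(z,y^k)$ has the sign of $\Theta(z)$ outside finitely many hyperplanes. Here we use that both functions are odd and locally constant there.

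Multiply the successive blocks $z_0,\dots,z_s,\zeta,\zeta'$ by $1,\varepsilon,\varepsilon^2,\dots$. This does not change $\Theta$. For small $\varepsilon$, the sign of $(z,y^k)$ is determined by the first nonzero block of $y^k$. Grouping the $y^k$ by this block gives

$$\operatorname{sgn}\Bigl(\sum_{l=0}^sg_l(z_l)+g(\zeta)+g'(\zeta')\Bigr)=\operatorname{sgn}\Theta.\tag{13}$$

Each of $g_l,g,g'$ is a sum of at most $q$ signs of nonzero linear forms and is therefore odd. In (13) and below, all arguments are taken off the finitely many hyperplanes involved.

Choose $\zeta^0,\dots,\zeta^K$ with $U_K(\zeta^j)=2j-K$ and $\zeta^0=-\zeta^K$. For $1\le j\le K$, choose $\zeta'^j$ with $U_{K+1}(\zeta'^j)=K+1-2j$. If $\Phi(z_0)=\dots=\Phi(z_s)$, then $\Theta=1$ at $(\zeta^j,\zeta'^j)$ and $\Theta=-1$ at $(\zeta^{j-1},\zeta'^j)$. By (13),

$$-g(\zeta^j)<\sum_{l=0}^sg_l(z_l)+g'(\zeta'^j)<-g(\zeta^{j-1}).$$

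The lengths of these $K$ intervals are positive and add up to $2u$, where $u=g(\zeta^K)$. One of them has length at most $\eta=2u/K$. Consequently, *each $g_l$ varies by less than $\eta$ on each level set of $\Phi$.*

Fix a point $a$ with $\Phi(a)=\Delta$, and put

$$m_l=g_l(a),\qquad M_l=\max g_l,\qquad\Sigma=\sum_{l=0}^sm_l .$$

Using the shortest interval for $(a,\dots,a)$ and for $(-a,\dots,-a)$, we also get $|\Sigma|<\eta/2$.

We claim that

$$m_l\ge(b+3)\eta\quad\text{implies}\quad M_l\ge\rho m_l/2.\tag{14}$$

Let $t'_i$ be the number of forms in $g_l$ that are positive multiples of $x^i$, minus the number that are negative multiples. Put $\Phi'(z)=\sum_it'_i\operatorname{sgn}(z,x^i)$. Join a point $z$ to $-z$ by a half-circle that avoids all intersections of two distinct hyperplanes involved. The hyperplanes $(z,x^i)=0$ cut it into $b+1$ arcs. The function $g_l-\Phi'$ has no jump between consecutive arcs, and it varies by less than $\eta$ on each arc. Since it is odd, $|g_l-\Phi'|\le(b+1)\eta/2$.

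Near each $a_j$, we have $\Phi=\Delta$, and hence $g_l\ge m_l-\eta$. It follows that

$$(Bt')_j\ge m_l-(b+3)\eta/2\ge m_l/2 .$$

By (3), $t'_{i_0}\ge\rho m_l/2$. The odd function $g_l$ jumps by $2t'_{i_0}$ across the hyperplane of $x^{i_0}$, so $M_l\ge t'_{i_0}$. This proves (14).

Now fix $\zeta=\zeta^K$ and a point $\zeta'$ with $g'(\zeta')\ge0$. Take $z_1=-a$ and all other $z_l=a$. Then $\Theta\le-2\lambda_1\Delta+2K+1<0$, so (13) gives $\Sigma-2m_1+u<0$. Therefore

$$m_1>u/3=(b+3)\eta>0 .$$

For $1\le l<s$, take $z_{l+1}=-a$, let $z_l$ maximize $g_l$, and set the other blocks equal to $a$. Then

$$\Theta\le-2\lambda_{l+1}\Delta+\lambda_l\|t\|_1+2K+1<0 .$$

So $\Sigma-2m_{l+1}+M_l-m_l+u<0$. Since $\Sigma+u>0$, this gives $2m_{l+1}>M_l-m_l$.

By (14) and induction, $m_{l+1}\ge\rho m_l/8\ge m_l$ for all $1\le l<s$. As $m_1$ is a positive integer, one more application of (14) gives $q\ge M_s\ge(\rho/8)^s$. ∎

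**Proof of Theorem 2.** The upper bound follows from $Q_n(d)\le W_n(d)$. Adding zero coordinates shows that $Q_n(d)$ is nondecreasing in $n$.

Choose $n_0\ge3$ and $s\ge1$ with $(s+1)n_0+4\le n$. Apply Proposition 4 in dimension $n_0$ with $b=\lfloor(d-37)/(s+13)\rfloor$. By (12),

$$\ln Q_n(d)\ge\Bigl(\frac{s\,\beta_{n_0}}{s+13}-o(1)\Bigr)d\ln d .$$

For $n\ge10$, the choice $n_0=3$, $s=1$ gives the positive coefficient $1/56$. For $n\ge13$, the choice $n_0=s+1=\lfloor\sqrt{n-4}\rfloor$ gives a coefficient that differs from $1/2$ by at most an absolute constant times $n^{-1/2}$. Any positive $\kappa_n$ smaller than the coefficient obtained is admissible. ∎
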